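\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem,array,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Optimal memory for quantum principal component scoring:\\ trading eigenvector bits for qubits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) can be organized around a measurement instead of a list of eigenvectors. The trained model is then an effect of trace $k$ on $\C^d$, and the score of an input is its acceptance probability. We determine how much memory such a model occupies. The memory consists of $b$ classical bits and a quantum register. It may be prepared with complete knowledge of the effect, and it must later accept one unknown quantum input with the correct probability up to additive error $\eta$.

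Let $k\le d/2$, $N=k(d-k)$ and $\delta=2^{-b/N}$, and let $g(y)$ be the entropy of a thermal bosonic mode with mean occupation $y$. Whenever $\delta/\eta$ exceeds a universal constant, the optimal number of qubits is
\[
\Theta\!\left(N\,g\!\left(\frac{k^2\delta}{\eta N}\right)\right),
\]
with universal implied constants. No qubits are needed once $\delta\le\eta/4$. As $\eta\to0$ with $b/N$ bounded, the formula gives the logarithm of the register dimension exactly to leading order, uniformly in $k$ and $d$. These bounds are attained by copies of the Slater determinant of the principal subspace, compressed around a classical estimate of that subspace. The lower bound applies to arbitrary encodings. It rests on an entropy inequality for memories from which a complex random vector can be read by non-normal operators.
\end{abstract}

\tableofcontents

\section{Introduction}

Many applications of principal component analysis (PCA) use the principal subspace only to assign scores to new inputs~\cite{Jolliffe}. Yuan, Minervini, Wilde and Liu~\cite{YMWL} built a quantum framework on this observation. In it, the output of training is a measurement effect in the Fantope
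\begin{equation}
\mathcal F_{d,k}\coloneqq\{F:\ 0\preceq F\preceq I,\ \Tr F=k\},
\end{equation}
such as the top-$k$ projector of a covariance operator or its Fermi--Dirac smoothing. A state $\tau$ receives the score $\Tr(F\tau)$. Their circuit obtains scores from copies of quantum data states and never forms an eigenvector.

However, a model that is trained today and used tomorrow has to be stored. There are three natural ways to do so: (i) write down the eigenvectors, which involves $k(d-k)$ complex parameters; (ii) keep a quantum state that programs the measurement, as in density matrix exponentiation~\cite{LMR}; (iii) keep rough eigenvectors together with a smaller quantum state. To know what is gained by avoiding eigenvector recovery, one must compare these options with every other encoding. This includes encodings that only someone who knows the eigenvectors exactly could prepare, and lower bounds on the number of copies of a given state~\cite{Kimmel} do not cover them. Thus the question is how many qubits a PCA model needs, and how many are saved by each bit of classical information.

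We answer this question for all $1\le k\le d/2$, for a memory that scores one input with error at most $\eta$. Let $Q^\star$ be the least dimension of the quantum register when $b$ classical bits are also stored, and put
\begin{equation}\label{eq:parameters}
N\coloneqq k(d-k),\qquad \delta\coloneqq2^{-b/N},\qquad x\coloneqq\frac{k^2\delta}{\eta N},\qquad
g(y)\coloneqq(1+y)\ln(1+y)-y\ln y .
\end{equation}
Theorem~\ref{thm:main} gives a universal constant $C_0$ such that
\begin{equation}\label{eq:intro}
\ln Q^\star=\Theta\bigl(Ng(x)\bigr)\quad\text{if }\delta\ge C_0\eta,
\qquad\qquad
Q^\star=1\quad\text{if }\delta\le\eta/4 .
\end{equation}
Theorem~\ref{thm:sharp} sharpens this to $\ln Q^\star=(1+o(1))Ng(x)$ when $x\to\infty$, and also when $\eta\to0$ with $b/N$ bounded. In both results the rank and the dimension may grow at any relative rate.

The formula describes three phenomena in the range $\delta\ge C_0\eta$. For $x\le1$, the register has $\Theta(k^2\eta^{-1}2^{-b/N}\log(e/x))$ qubits. So the first $N$ classical bits save at most a constant factor, and each further $N$ bits halve the register, up to the logarithm. For $x\to\infty$, bits and qubits are exchanged one for one to leading order. Finally, the register does not shrink gradually to nothing. It needs $\Omega(k^2\log(d/k))$ qubits throughout this range, yet $O(N)$ bits beyond the end of the range remove it entirely.

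The upper bound stores the zero-temperature Fermi sea of the principal subspace. Relative to a classical estimate of the subspace, this state has few excitations and can be compressed. For the lower bound, we show that the matrix blocks of any accurate scoring measurement behave like annihilation operators, with the entries of the projector as approximate eigenvalues. We then prove that a memory with this property has nearly the entropy of an ensemble of coherent states, even when classical side information is available (Theorem~\ref{thm:entropy}). This is why the bosonic entropy $g$ appears. Earlier work on programmable processors, and the origins of our tools, are discussed in Sec.~\ref{sec:comparison}.

The paper is organized as follows. Sec.~\ref{sec:models} defines the problem. Sec.~\ref{sec:upper} constructs the models, and Sec.~\ref{sec:entropy} proves the entropy inequality. Sec.~\ref{sec:main} combines them and treats Fermi--Dirac filters. Sec.~\ref{sec:comparison} compares the results with existing bounds, and Sec.~\ref{sec:outlook} discusses their limits.

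\section{PCA Models as Programmed Measurements}\label{sec:models}

Throughout, $1\le k\le d/2$ and $0<\eta<1$, and $b\ge0$ is an integer. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. The letter $P$ denotes a rank-$k$ projector on $\C^d$, and $P^\perp=I-P$.

\begin{definition}[Stored model]\label{def:model}
A $(b,Q)$ processor is a list of effects $0\preceq E_c\preceq I$ on $\C^Q\otimes\C^d$, indexed by $c\in\{1,\dots,2^b\}$. A memory is a random pair $(c,\omega)$, where $\omega$ is a density operator on $\C^Q$. It implements the effect
\begin{equation}
\widetilde F\coloneqq\E\,\Tr_{\C^Q}\bigl[(\omega\otimes I)E_c\bigr].
\end{equation}
The processor is an $\eta$-accurate model for a family of effects if every $F$ in the family has a memory with $\|\widetilde F-F\|\le\eta$. We write $Q^\star=Q^\star(d,k,\eta,b)$ for the least $Q$ for which such a model exists for $\mathcal F_{d,k}$.
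\end{definition}

The condition says that every input $\tau$ is accepted with probability within $\eta$ of $\Tr(F\tau)$. The memory may depend on $F$ in any way. By compactness, we may choose it measurably in $F$. Since $\mathcal F_{d,k}$ is the convex hull of the rank-$k$ projectors, a model for these projectors is also a model for $\mathcal F_{d,k}$.

The function $g$ is increasing and concave, with $g(0)=0$ and $g'(y)=\ln(1+1/y)$. For $R\ge1$ and each fixed $y_0>0$, it satisfies (see Appendix~\ref{app:g})
\begin{gather}
y\ln(1+1/y)\le g(y),\qquad g(Ry)\le Rg(y),\qquad g(Ry)\le g(y)+\ln R,\label{eq:g1}\\
\lim_{R\to\infty}\ \sup_{0<y\le y_0}\frac{g(y)}{g(Ry)}=0.\label{eq:g2}
\end{gather}

We first show that accuracy is controlled by the two diagonal blocks of $\widetilde F$, which describe missed detections and false alarms.

\begin{proposition}[Diagonal blocks suffice]\label{prop:dual}
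Suppose that for every $P$ a processor implements some effect $A$ with
\begin{equation}
\|PAP+P^\perp AP^\perp-P\|\le\eta .
\end{equation}
Then it is an $\eta$-accurate model for $\mathcal F_{d,k}$.
\end{proposition}

\begin{proof}
The implementable effects form a compact convex set $\mathcal K$. For $F\in\mathcal F_{d,k}$, the minimax theorem gives
\begin{equation}
\min_{A\in\mathcal K}\|F-A\|=\max_{H=H^\dagger,\ \|H\|_1\le1}\ \min_{A\in\mathcal K}\Tr[H(F-A)] .
\end{equation}
Given $H$, let $P$ project onto $k$ leading eigenvectors of $H$, and take $A$ from the hypothesis. Ky Fan's principle gives $\Tr(HF)\le\Tr(HP)$. Since $H$ commutes with $P$,
\[
\Tr[H(P-A)]=\Tr[H(P-PAP-P^\perp AP^\perp)]\le\eta.\qedhere
\]
\end{proof}

\begin{proposition}[Accuracy forces a small mean-square error]\label{prop:noise}
Suppose that a memory $(c,\omega)$ implements $\widetilde F$ with $\|\widetilde F-P\|\le\eta$, and set $\Delta\coloneqq E_c-I\otimes P$. Then
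\begin{equation}\label{eq:noise}
\E\,\Tr_{\C^Q}\bigl[(\omega\otimes I)\Delta^2\bigr]\preceq\eta I .
\end{equation}
\end{proposition}

\begin{proof}
Since $E_c^2\preceq E_c$, the left-hand side is at most
\[
\widetilde F-\widetilde FP-P\widetilde F+P=P^\perp\widetilde FP^\perp+P(I-\widetilde F)P\preceq\eta I.\qedhere
\]
\end{proof}

\section{Compressed Fermi-Sea Models}\label{sec:upper}

\subsection{The classical codebook}

We call a set of rank-$k$ projectors an $\varepsilon$-codebook if every $P$ satisfies $\|P-\widehat P\|^2\le\varepsilon$ for some member $\widehat P$.

\begin{proposition}[Codebooks with $b$ bits]\label{prop:net}
There is an $\varepsilon$-codebook with at most $2^b$ members for $\varepsilon=\min\{1,4\delta\}$. If $\theta,\delta_0\in(0,1)$ are fixed, $\delta\ge\delta_0$, and $N$ is large enough in terms of $\theta$ and $\delta_0$, then one may take $\varepsilon=\min\{1,(1+\theta)^4\delta\}$.
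\end{proposition}

\begin{proof}
The case $\varepsilon=1$ is trivial, so assume $\varepsilon<1$. The distance $\|P-\widehat P\|$ is the sine of the largest principal angle. For Haar-random $P$, the squared sines have density proportional to $\prod_iy_i^{d-2k}\prod_{i<j}(y_i-y_j)^2$ on $[0,1]^k$~\cite{Collins}. By homogeneity, a ball of radius $u\le1$ has measure exactly $u^{2N}$. A maximal $u$-separated set is therefore a $u^2$-codebook with at most $(4/u^2)^N$ members. Taking $u^2=4\delta$ proves the first claim, since $\delta^{-N}=2^b$.

For the second, take a $\theta^2\delta$-codebook with at most $(4/(\theta^2\delta_0))^N$ members, and draw $2^b$ independent Haar-random projectors. A fixed member is farther than $(1+\theta)\sqrt\delta$ from all of them with probability at most $\exp(-(1+\theta)^{2N})$. For large $N$, a union bound gives a draw for which this happens to no member. Every $P$ is then within $(1+2\theta)\sqrt\delta\le(1+\theta)^2\sqrt\delta$ of a drawn projector.
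\end{proof}

\subsection{The quantum register}

Let $\ket P=u_1\wedge\dots\wedge u_k\in(\C^d)^{\otimes k}$ be the normalized Slater determinant of an orthonormal basis of the range of $P$. For an integer $s\ge1$, let $\mathcal V_s\subset(\C^d)^{\otimes ks}$ be the span of the vectors $\ket P^{\otimes s}$. It is an irreducible representation of $U(d)$ whose Young diagram has $k$ rows of length $s$.

Let $S_l$ swap the $l$-th of the $ks$ particles with the test input. The Jucys--Murphy operator $\sum_lS_l$ preserves $\mathcal V_s\otimes\C^d$. Its eigenvalues there are the contents (column index minus row index) of the boxes that can be added to the diagram~\cite{OV}, namely $s$ and $-k$. Hence
\begin{equation}\label{eq:E}
E\coloneqq\frac{kI+\sum_lS_l}{k+s}
\end{equation}
is a projector on $\mathcal V_s\otimes\C^d$. A state on $\mathcal V_s$ implements the effect $(kI+\Gamma)/(k+s)$, where $\Gamma$ is the sum of its $ks$ one-particle marginals. In particular, $\ket P^{\otimes s}$ implements $(kI+sP)/(k+s)$, which is within $k/(k+s)$ of $P$.

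For a codeword $\widehat P_c$, the operator $\sum_l(\widehat P_c^\perp)_l$ counts the particles outside $\widehat P_c$ and preserves $\mathcal V_s$. Let $\mathcal Q_c\subset\mathcal V_s$ be the subspace on which this count is at most $n$, and let $E_c$ be the compression of $E$ to $\mathcal Q_c\otimes\C^d$. The spaces $\mathcal Q_c$ all have the same dimension $Q$, and we identify them with $\C^Q$. The resulting model is summarized in Algorithm~\ref{alg:model}.

\begin{algorithm}[t]
\caption{Compressed Fermi-sea model}\label{alg:model}
\begin{algorithmic}[1]
\Require An $\varepsilon$-codebook $\{\widehat P_c\}$, a number of copies $s$, and a cutoff $n$.
\State To store $P$, record an index $c$ with $\|P-\widehat P_c\|^2\le\varepsilon$.
\State Store the normalized projection of $\ket P^{\otimes s}$ onto $\mathcal Q_c$.
\State To score an input, embed the register in $\mathcal V_s$ and measure $\{E,I-E\}$.
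\Statex The memory for a general $F\in\mathcal F_{d,k}$ is then supplied by Proposition~\ref{prop:dual}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Size and accuracy of the compressed model]\label{prop:upper}
Given an $\varepsilon$-codebook and $\theta\in(0,1]$, set $\nu\coloneqq ks\varepsilon$ and $n\coloneqq\lceil(1+\theta)\nu\rceil$. Then $\ln Q\le Ng(n/N)$, and the processor is a model for $\mathcal F_{d,k}$ with error at most
\begin{equation}\label{eq:ell}
\frac{k+\ell}{k+s},\qquad \ell\coloneqq\frac{s\varepsilon}{e^{\theta^2\nu/3}-1}.
\end{equation}
\end{proposition}

\begin{proof}
A dense set of subspaces are graphs of $(d-k)\times k$ matrices $B$ over the range of $\widehat P_c$. For these, $\ket P^{\otimes s}$ is a scalar multiple of a vector-valued polynomial in the $N$ entries of $B$. The homogeneous part of degree $j$ has exactly $j$ particles outside $\widehat P_c$. So $\mathcal Q_c$ is spanned by the coefficients of the monomials of degree at most $n$, and
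\begin{equation}
Q\le\binom{N+n}{n}\le e^{Ng(n/N)}.
\end{equation}

Now fix $P$ and its codeword. Since $2k\le d$, there are orthonormal vectors $e_1,f_1,\dots,e_k,f_k$ such that the $e_i$ span the range of $\widehat P_c$ and the vectors $u_i=\cos\alpha_i\,e_i+\sin\alpha_i\,f_i$ span the range of $P$. Here $\sin^2\alpha_i\le\varepsilon$. Each Slater determinant has exactly one particle in each plane $\operatorname{span}\{e_i,f_i\}$. We may therefore view $\ket P^{\otimes s}$ as a product state of $ks$ qubits, and $\mathcal Q_c$ as imposing a Hamming weight of at most $n$.

Before the projection, the weight $W$ is a sum of independent Bernoulli variables with total mean at most $\nu$. The Chernoff bound gives
\begin{equation}
p\coloneqq\frac{\Pr(W=n)}{\Pr(W\le n)}\le\frac1{e^{\theta^2\nu/3}-1}.
\end{equation}
Consider a qubit in the $i$-th plane after the projection. If the other qubits have weight less than $n$, its state is $u_i$. If they have weight $n$, its state is $e_i$. Its marginal is thus $(1-p_i)\ketbra{u_i}+p_i\ketbra{e_i}$ with $p_i\le p$. A one-particle operator that moves a particle out of its plane has zero expectation, so
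\begin{equation}
\Gamma=sP+s\sum_{i=1}^kp_i\bigl(\ketbra{e_i}-\ketbra{u_i}\bigr).
\end{equation}
The terms of the sum act on orthogonal planes. Hence both diagonal blocks of $\Gamma-sP$ with respect to $P$ have norm at most $s\max_ip_i\sin^2\alpha_i\le\ell$. The diagonal blocks of $(kI+\Gamma)/(k+s)-P$ then have norm at most $(k+\ell)/(k+s)$, and Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\section{An Entropy Inequality for Quantum Memories}\label{sec:entropy}

We now bound the size of any memory from which a complex random vector can be read. The operators that read it need not be normal or commute with each other. We allow their adjoints to have a much larger error, as happens for annihilation operators on coherent states.

Let $Z\in\C^K$ be a random vector with finite second moment, $c$ a classical random variable, and $\omega$ a random density operator on $\C^Q$, all jointly distributed. For a family $A=(A_1,\dots,A_K)$ of random operators on $\C^Q$, define
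\begin{equation}
\|A\|_-^2\coloneqq\frac1K\,\E\sum_j\Tr(\omega A_j^\dagger A_j),\qquad
\|A\|_+^2\coloneqq\frac1K\,\E\sum_j\Tr(\omega A_jA_j^\dagger).
\end{equation}
Scalars are identified with multiples of the identity. We also introduce the auxiliary observation
\begin{equation}
Y_t\coloneqq tZ+B_t,
\end{equation}
where $B_t$ is an independent complex Brownian motion with $\E|B_{t,j}|^2=t$. Below, $h$ denotes differential entropy.

\begin{theorem}[Entropy cost of an approximate eigenvalue]\label{thm:entropy}
Suppose that $\sigma>0$ and $h(Z\mid c)\ge K\ln(\pi e\sigma)$, and let $\sigma_0\coloneqq\E\|Z\|^2/K$. Fix $0\le t_0<t_1$, $D>0$ and $\theta\in(0,1)$. Suppose that for each $t\in[t_0,t_1]$ there are operators $X_1,\dots,X_K$ that depend only on $(t,c,Y_t)$, have second moments bounded uniformly in $t$, and satisfy
\begin{equation}\label{eq:hyp}
\|X-Z\|_-^2\le\frac{\theta^2}{t_1},\qquad\|X-Z\|_+^2\le D .
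\end{equation}
Then
\begin{equation}\label{eq:entropy}
\frac{\ln Q}{K}\ge\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2
\left[g\Bigl(\frac\sigma D\Bigr)-2g\Bigl(\frac1{t_1D}\Bigr)-t_0\sigma_0\,g\Bigl(\frac{\sigma_0}D\Bigr)\right].
\end{equation}
\end{theorem}

\begin{proof}
Replacing $\omega$ by $(1-\epsilon)\omega+\epsilon I/Q$ changes the left-hand sides of Eq.~\eqref{eq:hyp} by $O(\epsilon)$, and Eq.~\eqref{eq:entropy} is continuous in $\theta$ and $D$. We may thus assume that $\omega$ is bounded below by a fixed positive multiple of $I$.

Let $\E_t$ denote conditional expectation given $c$ and the path of $Y$ up to time $t$. Define
\begin{equation}
\omega_t\coloneqq\E_t\omega,\qquad V\coloneqq Z-\E_tZ,\qquad m(t)\coloneqq\frac1K\E\|V\|^2,\qquad R_j\coloneqq\E_t[\overline{V_j}\,\omega].
\end{equation}

\emph{Step 1: entropy production.}
The filtering equation~\cite{BainCrisan} reads
\begin{equation}
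d\omega_t=\sum_j\Bigl(R_j\,d\widetilde B_j+R_j^\dagger\,d\overline{\widetilde B_j}\Bigr),
\end{equation}
where the innovation $\widetilde B_t=Y_t-\int_0^t\E_uZ\,du$ is a complex Brownian motion with the same normalization as $B_t$. Let
\begin{equation}
L(p,p')\coloneqq\int_0^1p^w(p')^{1-w}\,dw=\frac{p-p'}{\ln p-\ln p'}
\end{equation}
be the logarithmic mean. Work in an eigenbasis of $\omega_t$, with eigenvalues $p_u$. The Hessian of minus the von Neumann entropy $S$ is the quadratic form $H\mapsto\sum_{u,v}|H_{uv}|^2/L(p_u,p_v)$. The derivatives of $S$ are bounded along the process, so It\^o's formula gives
\begin{equation}\label{eq:debruijn}
\ln Q\ge\E S(\omega_0)-\E S(\omega_{t_1})=K\int_0^{t_1}J(t)\,dt,\qquad
J(t)\coloneqq\frac1K\,\E\sum_{j,u,v}\frac{|(R_j)_{uv}|^2}{L(p_u,p_v)} .
\end{equation}

\emph{Step 2: a lower bound on $J$.}
Fix $t\in[t_0,t_1]$ and put $X'\coloneqq X-\E_tZ=V+(X-Z)$. These operators are known at time $t$, so $\|X'\|_\pm$ may be computed with $\omega_t$ in place of $\omega$. The Cauchy--Schwarz inequality, followed by H\"older's inequality under the integral defining $L$, gives
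\begin{equation}\label{eq:CR}
\Bigl|\frac1K\E\sum_j\Tr(R_jX'_j)\Bigr|^2
\le J\cdot\frac1K\E\sum_{j,u,v}L(p_u,p_v)|(X'_j)_{vu}|^2
\le J\cdot L\bigl(\|X'\|_-^2,\|X'\|_+^2\bigr).
\end{equation}
Suppose first that $m=m(t)\ge1/t_1$, so that $\|X-Z\|_-\le\theta\sqrt m$. Then
\begin{equation}
\Bigl|\frac1K\E\sum_j\Tr(R_jX'_j)\Bigr|
=\Bigl|m+\frac1K\E\sum_j\overline{V_j}\Tr[\omega(X_j-Z_j)]\Bigr|\ge(1-\theta)m ,
\end{equation}
and the triangle inequality gives $\|X'\|_-^2\le(1+\theta)^2m$. The commutator $[X_j,X_j^\dagger]$ is unchanged by scalar shifts. Hence
\begin{equation}
\|X'\|_+^2-\|X'\|_-^2=\|X-Z\|_+^2-\|X-Z\|_-^2\le D .
\end{equation}
Since $L$ is increasing and homogeneous, the last factor in Eq.~\eqref{eq:CR} is at most $(1+\theta)^2L(m,m+D)$. Therefore $J\ge\kappa\,\varphi(m)$, where
\begin{equation}
\kappa\coloneqq\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2,\qquad
\varphi(m)\coloneqq\frac{m^2}{D}\ln\Bigl(1+\frac Dm\Bigr).
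\end{equation}
The function $\varphi$ is nonnegative, increasing and convex (Appendix~\ref{app:g}). As $J\ge0$, we conclude for every value of $m(t)$ that
\begin{equation}\label{eq:J}
J(t)\ge\kappa\bigl[\varphi(m(t))-\varphi(1/t_1)\bigr],\qquad t\in[t_0,t_1].
\end{equation}

\emph{Step 3: comparison with a Gaussian vector.}
The relation between mutual information and mean-square error~\cite{GSV} states that $I(Z;Y_t\mid c)=K\int_0^tm(u)\,du$. The entropy power inequality~\cite{CT} gives
\[
I(Z;Y_t)\ge K\ln\bigl(1+t\,e^{h(Z)/K}/(\pi e)\bigr).
\]
Apply it for each value of $c$, and average using the convexity of $y\mapsto\ln(1+e^y)$. We obtain
\begin{equation}\label{eq:major}
\int_0^tm(u)\,du\ge\ln(1+\sigma t)=\int_0^tm_0(u)\,du,\qquad m_0(t)\coloneqq\frac{\sigma}{1+\sigma t}.
\end{equation}
By convexity, $\varphi(m)\ge\varphi(m_0)+\varphi'(m_0)(m-m_0)$. The weight $\varphi'(m_0(t))$ is nonnegative and nonincreasing in $t$. Integration by parts and Eq.~\eqref{eq:major} thus give $\int_0^{t_1}\varphi'(m_0)(m-m_0)\,dt\ge0$. Using $dm_0=-m_0^2\,dt$ and $m_0(t_1)\le1/t_1$, we find
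\begin{equation}
\int_0^{t_1}\varphi(m)\,dt\ge\int_0^{t_1}\varphi(m_0)\,dt
=\int_{m_0(t_1)}^{\sigma}g'\Bigl(\frac uD\Bigr)\frac{du}D
\ge g\Bigl(\frac\sigma D\Bigr)-g\Bigl(\frac1{t_1D}\Bigr).
\end{equation}
Finally, $\varphi(u)\le u\,g(u/D)$ by Eq.~\eqref{eq:g1}, and $m(t)\le\sigma_0$. Hence
\[
\int_0^{t_0}\varphi(m)\,dt\le t_0\sigma_0\,g(\sigma_0/D),\qquad t_1\varphi(1/t_1)\le g\bigl(1/(t_1D)\bigr).
\]
Integrating Eq.~\eqref{eq:J} over $[t_0,t_1]$ and using Eq.~\eqref{eq:debruijn} proves the theorem.
\end{proof}

\begin{remark}
The leading term of Eq.~\eqref{eq:entropy} is the entropy of a familiar ensemble. Let $Z$ be Gaussian with variance $\sigma$ per coordinate, let $\omega$ be the coherent state of amplitude $Z/\sqrt D$, and let $X_j=\sqrt D\,a_j$, with $a_j$ the annihilation operators. Then $\|X-Z\|_-=0$ and $\|X-Z\|_+^2=D$, and the average state has entropy $Kg(\sigma/D)$.
\end{remark}

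\section{Optimal Memory for PCA Scoring}\label{sec:main}

In this section $r\coloneqq k/(d-k)\le1$, so that $x=r\delta/\eta$. For an operator $A$ on $\C^Q\otimes\C^d$, we write $A_{aa'}$ for its blocks in the standard basis of $\C^d$. These are operators on $\C^Q$.

\subsection{The trade-off between bits and qubits}

\begin{theorem}[Optimal size of a stored model]\label{thm:main}
There are universal constants $c_0>0$ and $C_0\ge1$ such that, for all $1\le k\le d/2$, $0<\eta<1$ and $b\ge0$:
\begin{enumerate}[label=\roman*.]
\item if $\delta\le\eta/4$, then $Q^\star=1$;
\item if $\delta\ge\eta/4$, then $\ln Q^\star\le Ng(60x)\le60Ng(x)$;
\item if $\delta\ge C_0\eta$, then $\ln Q^\star\ge c_0Ng(x)\ge c_0k^2\ln(d/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, Proposition~\ref{prop:net} gives an $\eta$-codebook. Take $E_c=\widehat P_c$. If $\|P-\widehat P_c\|^2\le\eta$, then $P(I-\widehat P_c)P$ and $P^\perp\widehat P_cP^\perp$ both have norm at most $\eta$. So Proposition~\ref{prop:dual} applies.

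For the second item, apply Proposition~\ref{prop:upper} with $\varepsilon=\min\{1,4\delta\}\ge\eta$, $\theta=1$ and $s=\lceil4k/\eta\rceil\le5k/\eta$. Then $\ell\le3s\varepsilon/\nu=3/k$, so the error is at most $4k/s\le\eta$. Moreover, $\nu\ge4$ and $n\le3\nu\le60Nx$.

For the third item, let $Z$ be uniform on the complex $(d-k)\times k$ matrices with $\|Z\|\le1/2$. Define
\begin{equation}
A\coloneqq\biggl(\frac{I+\sqrt{I-4Z^\dagger Z}}2\biggr)^{1/2},\qquad
U\coloneqq\begin{pmatrix}A\\ ZA^{-1}\end{pmatrix},\qquad P\coloneqq UU^\dagger .
\end{equation}
Since $A^2(I-A^2)=Z^\dagger Z$, the matrix $U$ is an isometry. Thus $P$ is a rank-$k$ projector whose lower left block is $Z$. Let $(c,\omega)$ be its memory in an $\eta$-accurate model.

The unit ball of the operator norm has volume $\pi^N\prod_{i\le k,\,j\le d-k}(i+j-1)^{-1}\ge(\pi/d)^N$~\cite{Hua}. Conditioning on $c$ lowers the entropy by at most $b\ln2=N\ln(1/\delta)$. Hence
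\begin{equation}
h(Z\mid c)\ge N\ln(\pi e\sigma),\qquad\sigma\coloneqq\frac{\delta}{4ed}.
\end{equation}
Index the entries of $Z$ by their positions $a>k\ge i$ in $P$, and take $X_{ai}\coloneqq(E_c)_{ai}$. Then $X_{ai}-Z_{ai}=\Delta_{ai}$, with $\Delta$ as in Proposition~\ref{prop:noise}. Because $\Delta$ is Hermitian,
\begin{equation}
\sum_{a>k}\Delta_{ai}^\dagger\Delta_{ai}\preceq(\Delta^2)_{ii},\qquad
\sum_{i\le k}\Delta_{ai}\Delta_{ai}^\dagger\preceq(\Delta^2)_{aa}.
\end{equation}
Sum the first inequality over the $k$ columns and the second over the $d-k$ rows. Eq.~\eqref{eq:noise} then yields the two unequal error bounds
\begin{equation}
\|X-Z\|_-^2\le\frac\eta{d-k},\qquad\|X-Z\|_+^2\le\frac\eta k .
\end{equation}
Apply Theorem~\ref{thm:entropy} with $K=N$, $D=\eta/k$, $t_0=0$ and $t_1=\theta^2(d-k)/\eta$. Since $\sigma/D\ge x/(8e)\ge x/22$, we obtain, for every $\theta\in(0,1)$,
\begin{equation}\label{eq:local}
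\frac{\ln Q^\star}N\ge\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2\Bigl[g(x/22)-2g(r/\theta^2)\Bigr].
\end{equation}
For $\theta=1/2$, the bracket is at least $g(x)/22-8g(r)$. By Eq.~\eqref{eq:g2}, this is at least $g(x)/44$ once $x/r=\delta/\eta$ exceeds a universal constant $C_0\ge1$. The last inequality of the theorem follows from $g(x)\ge g(r)\ge r\ln(1+1/r)$.
\end{proof}

\subsection{The exact leading term}

The preceding proof confines $P$ to a neighborhood of a known projector, which loses a constant factor in $x$. To recover that factor we take $P$ Haar-random and use the observation $Y_t$ to locate it.

\begin{theorem}[Asymptotically exact memory]\label{thm:sharp}
Consider any sequence of parameters with $1\le k\le d/2$ along which either (a) $x\to\infty$, or (b) $\eta\to0$ and $b/N$ is bounded. Then
\begin{equation}
\ln Q^\star=(1+o(1))\,N\,g\!\left(\frac{k^2\,2^{-b/N}}{\eta N}\right).
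\end{equation}
\end{theorem}

\begin{proof}
If $x\to\infty$, then $g(x)\to\infty$ and $\delta/\eta\ge x\to\infty$. Theorem~\ref{thm:main}(ii) and Eqs.~\eqref{eq:g1} and~\eqref{eq:local} give
\begin{equation}
\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2\bigl[g(x)-\ln22-2g(\theta^{-2})\bigr]\le\frac{\ln Q^\star}N\le g(x)+\ln60 .
\end{equation}
As $\theta$ is arbitrary, this proves case (a).

In case (b), by passing to subsequences, we may therefore assume that $x$ is bounded. We have $\delta\ge\delta_0$ for some fixed $\delta_0\in(0,1)$. Hence $r=x\eta/\delta\to0$, and so $N\to\infty$. Fix $\theta\in(0,1)$.

\emph{Upper bound.}
Use the second codebook of Proposition~\ref{prop:net}, and take $s=\lceil(1+\theta)k/\eta\rceil$ in Proposition~\ref{prop:upper}. Then $\nu\ge\delta_0/\eta\to\infty$ and $\ell\le\nu/(e^{\theta^2\nu/3}-1)\to0$. Eventually the error is at most $(k+\theta)/s\le\eta$, and $n\le(1+\theta)^7Nx$. Thus $\ln Q^\star\le(1+\theta)^7Ng(x)$.

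\emph{Lower bound.}
Let $Z$ be a $d\times k$ matrix of independent complex Gaussians of variance $1/d$, and let $P$ project onto its column space. Let $(c,\omega)$ be the memory for $P$. With $K=kd\ge N$, we have
\[
h(Z\mid c)\ge K\ln(\pi e/d)-N\ln(1/\delta)\ge K\ln(\pi e\delta/d).
\]
We may thus take $\sigma=\delta/d$, while $\sigma_0=1/d$.

Write $\Xi\coloneqq Y_t/t=Z+G$. The entries of $G$ have variance $1/t$, and $G$ is independent of $(Z,c,\omega)$. Define
\begin{equation}
X_{ai}\coloneqq\sum_{a'}(E_c)_{aa'}\,\Xi_{a'i}.
\end{equation}
Since $PZ=Z$, we have $X-Z=\Delta\Xi+PG$ in block-matrix notation. The memory depends on $Z$ only through $P$. Unitary invariance gives $\E[ZZ^\dagger\mid P]=P$, and therefore
\begin{equation}\label{eq:XiXi}
\E[\Xi\Xi^\dagger\mid P,c,\omega]=P+\frac ktI\preceq\Bigl(1+\frac kt\Bigr)I .
\end{equation}
The two quadratic expressions that we need are
\begin{align}
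\sum_{a,i}(\Delta\Xi)_{ai}^\dagger(\Delta\Xi)_{ai}&=\Tr_{\C^d}\bigl[\Delta^2(I\otimes\Xi\Xi^\dagger)\bigr],\\
\sum_{a,i}(\Delta\Xi)_{ai}(\Delta\Xi)_{ai}^\dagger&=\Tr_{\C^d}\bigl[\Delta(I\otimes\Xi\Xi^\dagger)\Delta\bigr].
\end{align}
By Eqs.~\eqref{eq:noise} and~\eqref{eq:XiXi}, their expectations in the state $\omega$ are at most $\eta(k+kd/t)$ and $\eta d(1+k/t)$, respectively. Also $\E\Tr(G^\dagger PG)=k^2/t$. Dividing by $K$ and using the triangle inequality gives
\begin{equation}
\|X-Z\|_-\le\sqrt{\frac\eta d+\frac\eta t}+\sqrt{\frac k{dt}},\qquad
\|X-Z\|_+\le\sqrt{\frac\eta k\Bigl(1+\frac kt\Bigr)}+\sqrt{\frac k{dt}} .
\end{equation}

Fix $R>1/\delta_0$ and set $t_0=d/R$ and $t_1=Rd$. Recall that $\eta\to0$ and $k/d\to0$, and that $\eta/k\ge\delta_0/(xd)$ with $x$ bounded. Uniformly on $[t_0,t_1]$, we therefore have
\[
\|X-Z\|_-^2=o(1/d),\qquad\|X-Z\|_+^2\le(1+o(1))\,\eta/k .
\]
So Eq.~\eqref{eq:hyp} eventually holds with $D=(1+\theta)\eta/k$. Now $\sigma/D=x(1-k/d)/(1+\theta)$ and $\sigma_0/D\le x/\delta_0$. Theorem~\ref{thm:entropy} and Eq.~\eqref{eq:g1} yield
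\begin{equation}
\frac{\ln Q^\star}{kd\,g(x)}\ge\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^2
\left[\frac{1-k/d}{1+\theta}-\frac{2g\bigl(x/(R\delta_0)\bigr)}{g(x)}-\frac1{R\delta_0}\right].
\end{equation}
Take the limit inferior along the sequence, then let $R\to\infty$ using Eq.~\eqref{eq:g2}, and finally let $\theta\to0$. Since $kd\ge N$, the claim follows.
\end{proof}

\begin{remark}[Shared randomness and average accuracy]
Both lower bounds remain valid if the encoder and the processor share a random seed. The seed is independent of $Z$, so appending it to $c$ preserves our bounds on $h(Z\mid c)$. It follows that they also hold under the weaker requirements
\[
\E\Tr(P\widetilde F)\ge(1-\eta)k,\qquad\E\Tr(P^\perp\widetilde F)\le\eta(d-k),
\]
averaged over Haar-random $P$. The first says that a fraction $1-\eta$ of the variance is retained, and the second bounds the false-alarm rate. Indeed, conjugating by a shared Haar-random unitary turns such a model into one that implements $\alpha P+\beta P^\perp$ for every $P$, with $\alpha\ge1-\eta$ and $\beta\le\eta$.
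\end{remark}

\subsection{Fermi--Dirac filters and density matrix exponentiation}

The soft PCA filter of Ref.~\cite{YMWL} is $M^\star_{T,k}(C)=(I+e^{(\mu I-C)/T})^{-1}$, with $\mu$ chosen so that its trace is $k$.

\begin{corollary}[Memory for soft PCA]
The upper bounds of Theorem~\ref{thm:main} hold with a single processor for the filters $M^\star_{T,k}(C)$ of all covariances $C$ and all temperatures $T>0$. Conversely, fix $T$ and suppose that
\[
T\le\frac1{k\ln\bigl(d/(k\eta^2)\bigr)},\qquad\delta\ge2C_0\eta .
\]
Then every $\eta$-accurate $(b,Q)$ model for the filters of all unit-trace covariances has $\ln Q\ge c_0Ng(x)/2$.
\end{corollary}

\begin{proof}
All these filters lie in $\mathcal F_{d,k}$, which gives the first claim. For $C=P/k$, the filter is $\alpha P+\beta P^\perp$, where
\[
\beta(1-\alpha)=\alpha(1-\beta)e^{-1/(kT)},\qquad\beta=r(1-\alpha).
\]
Hence $\beta^2\le(1-\alpha)^2\le(d/k)e^{-1/(kT)}\le\eta^2$. The model is then $2\eta$-accurate for projectors, and Theorem~\ref{thm:main}(iii) applies with $x/2$ in place of $x$.
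\end{proof}

The circuit of Ref.~\cite{YMWL} is built from density matrix exponentiation, and the bound also constrains that primitive.

\begin{corollary}[Programs for density matrix exponentiation]
Let $t\ge\pi$, $k=\lfloor t/\pi\rfloor$ and $d\ge2k$. Suppose that a fixed channel, given a $(b,Q)$ memory, implements $e^{-i\rho t}$ within half-diamond distance $\eta$, for every density operator $\rho$ on $\C^{2d+1}$. Then $Q\ge Q^\star(d,k,\eta,b)$. In particular, if $\eta\le1/(2C_0)$, $d\ge(t/\eta)^2$ and $b\le N$, then $\Omega(t^2\eta^{-1}\log d)$ qubits are needed. This matches the $O(t^2/\eta)$ copies of $\rho$ used in Ref.~\cite{LMR}.
\end{corollary}

\begin{proof}
On $(\C^2\otimes\C^d)\oplus\C$, take $\rho=\bigl(\frac\pi t\ketbra1\otimes P\bigr)\oplus(1-k\pi/t)$. Then $e^{-i\rho t}$ acts on the first summand as a controlled $I-2P$. A Hadamard test therefore implements $P$ within $\eta$. Under the additional hypotheses, $\delta\ge1/2$ and $x\le d^{-1/2}$. So $Ng(x)\ge Nx\ln(1/x)\ge k^2\ln d/(4\eta)$.
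\end{proof}

\section{Comparison with Existing Methods}\label{sec:comparison}

Storing a measurement is an instance of quantum programming~\cite{NC}. Table~\ref{tab:comparison} lists the closest lower bounds. To our knowledge, the joint dependence on rank, dimension and accuracy was not previously known even for $b=0$, and neither was the trade-off between bits and qubits.

\begin{table}[t]
\centering\small
\begin{tabular}{m{3.3cm}m{2.9cm}m{3.2cm}m{4.6cm}}
\hline
Work & Target & Memory & Scope of the lower bound\\
\hline
Kimmel et al.~\cite{Kimmel} & $e^{-i\rho t}$ & Copies of $\rho$ & Number of copies\\
Kubicki et al.~\cite{KPP} & All unitaries & Any quantum state & $\Omega(d)$ qubits at constant error\\
Yang et al.~\cite{YRC} & All unitaries & Any quantum state & Tight as $\eta\to0$ at fixed $d$\\
Schoute et al.~\cite{SGSV} & Rank-one reflections & Any quantum state & Uses two conjectures supported by numerics\\
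Hashimoto et al.~\cite{HYM} & Quantum gates & Classical or quantum & Leading order in the accuracy\\
\textbf{This work} & Trace-$k$ effects & Any mix of bits and qubits & Tight for all $k\le d/2$ and $2^{-b/N}\ge C_0\eta$\\
\hline
\end{tabular}
\caption{Lower bounds on the memory needed to program a quantum operation.}\label{tab:comparison}
\end{table}

\paragraph{Programmable processors.}
Yang, Renner and Chiribella~\cite{YRC} conjectured that a family of gates with $v$ real parameters costs $(v/2)\log(1/\eta)$ qubits as $\eta\to0$. Hashimoto, Yoshida and Murao~\cite{HYM} established this leading-order scaling and attained it with classical programs. For fixed $d$ and $k$, Theorem~\ref{thm:sharp} agrees with it, with $v=2N$. In high dimension the picture is different. For small $\eta\ge k/d$, a model needs only $\Theta(k^2\eta^{-1}\log(e\eta d/k))$ qubits, whereas a purely classical model needs $N\log_2(1/\eta)-O(N)$ bits.

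\paragraph{Hybrid memories.}
Hayden, Jozsa and Winter~\cite{HJW} found the asymptotic trade-off between bits and qubits for the visible compression of pure-state sources. Bennett et al.~\cite{BHLSW} showed that when a single pure state is stored, saving qubits requires a number of bits exponential in the number of qubits of the state. Theorem~\ref{thm:main} exhibits a related jump for measurements and also gives the curve leading up to it.

\paragraph{Origins of the tools.}
For $k=1$, Eq.~\eqref{eq:E} is the known symmetric-subspace test~\cite{Chabaud}. Compressing a many-copy state around a classical estimate follows the idea of Ref.~\cite{YBCH}. Proposition~\ref{prop:dual} adapts the convexity argument of probabilistic synthesis~\cite{AKT}, whose cancellation of first-order errors also underlies Ref.~\cite{HYM}. The operator $\Delta$ is a noise operator in the sense of Ozawa~\cite{Ozawa}. Eq.~\eqref{eq:debruijn} is a de Bruijn identity with quantum side information, of the kind used by De Palma and Huber~\cite{DH}. Eq.~\eqref{eq:CR} starts from the Cram\'er--Rao inequality for the Bogoliubov inner product~\cite{PT}. The contribution of Theorem~\ref{thm:entropy} is to keep the two operator orderings separate, which produces the function $g$, and to account for classical side information through Eq.~\eqref{eq:major}.

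\section{Discussion and Outlook}\label{sec:outlook}

Avoiding eigenvector recovery can shrink a PCA model, and the results above measure the saving. When $k/\eta$ is much smaller than $d$, a quantum model is far smaller than any classical one. Complete knowledge of the covariance does not lead to a substantially better encoding than copies of the Fermi sea. Partial classical knowledge saves more than a constant factor only after it exceeds about one bit per parameter of the subspace.

The results have several limits. A memory scores one input, and the encoder and processor share no entanglement. We count storage only: the codebook and the mixtures of Proposition~\ref{prop:dual} are not constructed efficiently, and we do not bound the cost of learning $F$ from data. The lower bound is a worst case over the Fantope, so filters at high temperature may be cheaper. We have not optimized $c_0$ or $C_0$, and we have no matching lower bound in the window $\eta/4<\delta<C_0\eta$.

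Three questions remain. The first is the location and shape of the jump inside that window. The second is whether Theorem~\ref{thm:sharp} holds under the sole assumption $\eta/\delta\to0$. The third is whether the Fermi sea is exactly optimal at finite $d$ among models that never reject a vector of the principal subspace.

\appendix
\section{Elementary Properties of the Entropy Function}\label{app:g}

The first inequality in Eq.~\eqref{eq:g1} follows from $g(y)=\ln(1+y)+y\ln(1+1/y)$. The second follows from concavity and $g(0)=0$, and the third from $yg'(y)\le1$.

For Eq.~\eqref{eq:g2}, suppose first that $R^{-1/2}\le y\le y_0$. The ratio is then at most $g(y_0)/g(\sqrt R)$. If instead $y<R^{-1/2}$, put $u=\sqrt R\,y<1$ and $l=\ln(1+1/u)\ge\ln2$. Then
\[
g(Ry)\ge g(u)\ge ul,\qquad g(y)\le y\bigl(1+\ln\sqrt R+l\bigr).
\]
The ratio is thus at most $R^{-1/2}\bigl(1+(1+\ln\sqrt R)/\ln2\bigr)$. Both bounds tend to zero.

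For the function $\varphi$ of Sec.~\ref{sec:entropy}, put $w=D/(m+D)\in(0,1)$. Direct differentiation gives
\[
D\,\varphi''(m)=-2\ln(1-w)-2w-w^2\ge0 .
\]
Since $\varphi(m)$ and $\varphi'(m)$ both tend to zero as $m\to0$, the function $\varphi$ is nonnegative, increasing and convex.

\end{document}
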